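# A curvature dichotomy for weighted geometric covering and minimum-weighted dominating sets

Claude

*Autonomous unpublished manuscript*

**Keywords:** Minimum-weighted dominating set; Minimum-weighted connected dominating set; Geometric set cover; ε-net; Ma–Trudinger–Wang condition; Hardness of approximation

## Abstract

Suppose that a site $c\in\mathbb R^d$ covers a point $p\in\mathbb R^d$ when $F(p,c)\le 0$. Here $d\ge2$, and $F$ is a fixed smooth function with a nonempty zero set on which its rotational curvature does not vanish. We prove a dichotomy for all such rules. If $d=2$, or if $d=3$ and $F$ satisfies the weak Ma–Trudinger–Wang condition of optimal transport, then on every compact domain the minimum-weight cover problem has a randomized constant-factor approximation algorithm, and there are $\varepsilon$-nets of size $O(1/\varepsilon)$. In every other case, even the unweighted problem is NP-hard to approximate within $(\log n)^{1-\varepsilon}$ for each fixed $\varepsilon>0$, and $\varepsilon$-nets may need $\Omega(\frac1\varepsilon\log\frac1\varepsilon)$ points.

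The hard side contains the translates of every smooth convex body in $\mathbb R^3$ with positive Gaussian curvature. The same inapproximability follows for minimum-weighted dominating sets and connected dominating sets in the unit ball graphs of the corresponding norms. It also holds in the plane, when nodes with radii $r,r'$ are adjacent at distance at most $(r^m+r'^m)^{1/m}$, for every fixed $m>0$ other than $1$ and $2$.

## 1. Introduction

A virtual backbone of a wireless network is usually modeled as a connected dominating set. In a node-weighted graph, the *Minimum-Weighted Dominating Set* (**MWDS**) problem asks for a lightest vertex set that contains every vertex or one of its neighbors. The *Minimum-Weighted Connected Dominating Set* (**MWCDS**) problem also requires this set to induce a connected subgraph. In general graphs both problems are as hard to approximate as set cover, so a constant ratio has to come from the geometry of the network.

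In unit disk graphs, Ambühl et al. [2] obtained the first constant ratios. After several improvements, Zou et al. [31] gave a $(4+\varepsilon)$-approximation for the **MWDS** and reported a ratio of $5+\varepsilon$ for the **MWCDS**. Li and Jin [17] then found an approximation scheme for the **MWDS**, and one for the **MWCDS** has recently appeared [32].

The algorithm of [31] reduces domination to covering points by disks whose centers lie on the other side of a line, and solves this problem by dynamic programming over *skylines*. It rests on one geometric fact, Lemma 3.1 of [31]: the lower arcs of two unit circles exchange their order at most once. It is natural to ask what replaces this fact when a node has three parameters. The third may be an altitude, a transmission power or a receiver sensitivity.

So far the question has been studied one shape at a time. Halfspaces in $\mathbb R^3$ have $\varepsilon$-nets of size $O(1/\varepsilon)$ [21], and quasi-uniform sampling gives a constant ratio for weighted covering by them [30, 7]. Laue [16] obtained linear nets and a constant unweighted ratio for translates of a polytope in $\mathbb R^3$, and asked whether unit balls admit a constant ratio. Clarkson and Varadarajan [9] had asked for any sublogarithmic ratio for unit balls.

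On the negative side, Pach and Tardos [23] showed that halfspaces in $\mathbb R^4$ need nets of size $\Omega(\frac1\varepsilon\log\frac1\varepsilon)$. Chan and Grant [6] proved APX-hardness for unit balls in $\mathbb R^3$. More recently, Elbassioni et al. [11] proved hardness results for hitting halfspaces in $\mathbb R^6$, and de Berg and Kisfaludi-Bak [4] gave lower bounds for solving the **MWDS** exactly in unit ball graphs.

In this paper, we treat all smooth nondegenerate rules $F(p,c)\le0$ at once, where points and sites have the same dimension $d$. Dimension two is always easy, and dimension four or more is always hard. In dimension three, the rule is hard if there are curves $p(s)$ and $c(t)$ with
$$F(p(s),c(t))=s^2t^2\,k(s,t),\qquad k(0,0)>0,$$
and it is easy otherwise. "Easy" means that every compact domain admits a randomized constant-factor algorithm and linear-size nets. "Hard" means NP-hardness within $(\log n)^{1-\varepsilon}$ and nets of size $\Omega(\frac1\varepsilon\log\frac1\varepsilon)$. No such rule lies in between. Halfspaces in $\mathbb R^3$ lie exactly on the border: the rule $x\cdot y+u+v+\delta x_1^2y_2^2\le0$ on pairs $(x,u),(y,v)\in\mathbb R^2\times\mathbb R$ is hard for every $\delta>0$.

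We then apply the test. Every smooth convex body in $\mathbb R^3$ with positive Gaussian curvature is hard, as is every $\ell_m$ ball with $1<m<\infty$. The Euclidean case answers Laue's question negatively, unless P = NP. The test also shows that the **MWDS** and **MWCDS** are hard in planar networks where adjacency depends on the product of two radii, as it does when transmit power and receiver gain multiply.

The absence of the curves above is equivalent to the weak form of a condition introduced by Ma, Trudinger and Wang [20] for the regularity of optimal transport. We use it in Trudinger's form for generating functions [27]. Our replacement for the skyline lemma is a local version of Loeper's maximum principle [18, 14, 13], which has been used algorithmically in semi-discrete transport [15]. We include a proof, but the principle is not ours. The contribution here is that the same condition decides approximability and the size of nets.

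Our lower bound uses dyadic rectangles, as in [23], viewed as links of a butterfly network, as in [24]. The reduction from two-prover games follows the tradition of [19], and its encoding of labels is related to the use of dispersers in [29].

Section 2 states the two main theorems and gives a formula for the curvature test. Section 3 proves the algorithmic theorem, and Section 4 proves the lower bounds. Section 5 contains the applications, and Section 6 concludes. Logarithms are to base two.

## 2. Preliminaries and fundamental lemmas

We first define the covering problem and state the dichotomy. We then translate the curvature condition into local coordinates and list the results that we quote.

### 2.1. Covering rules

Fix $d\ge2$ and an open set $\Omega\subseteq\mathbb R^d\times\mathbb R^d$. A *rule* is a $C^\infty$ function $F:\Omega\to\mathbb R$. A *site* $c$ *covers* a point $p$ if $F(p,c)\le0$, and $(p,c)$ is a *boundary pair* if $F(p,c)=0$. We write $F_p,F_c$ for the partial differentials and $F_{pp},F_{pc},F_{cc}$ for the second-order bilinear forms.

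Throughout, we assume that $F$ has a boundary pair and is *nondegenerate*. This means that, at every boundary pair, $F_p\ne0$, $F_c\neq0$, and $F_{pc}$ is nonsingular on $\ker F_p\times\ker F_c$. It is the nonvanishing of the rotational curvature of Phong and Stein [25]. For translates of a smooth body, it says that the Gaussian curvature is nonzero.

An instance of *Min-Weight Cover* (**MWC**) consists of a finite set $X$ of points and a finite set $S$ of positively weighted sites, with $X\times S\subseteq\Omega$. Every point is covered by some site, and we seek a lightest subset of $S$ covering $X$. We put $n=|X|+|S|$. An *$\varepsilon$-net* of $X$ for a set $Q$ of sites is a subset $Y\subseteq X$ such that every site of $Q$ covering at least $\varepsilon|X|$ points of $X$ covers a point of $Y$.

An arbitrary smooth function need not be computable. We therefore take the input to be the incidence matrix, the weights, and the positions to within a fixed precision $\rho>0$. The algorithm works for every sufficiently small constant $\rho$, and the lower bounds hold for every constant $\rho$. Exact coordinates are discussed in Remark 4.6.

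Let $d=3$. A *cross* at a boundary pair $(p_0,c_0)$ consists of two smooth curves with $p(0)=p_0$, $c(0)=c_0$ and nonzero velocities, such that
$$F(p(s),c(t))=s^2t^2\,k(s,t)$$
near $(0,0)$ for some smooth $k$. The cross is *positive* if $k(0,0)>0$.

The rule is *wild at* a boundary pair if $d\ge4$, or if $d=3$ and there is a positive cross at that pair. It is *tame* if it is nowhere wild. In particular, every rule with $d=2$ is tame.

These notions are unchanged if $F$ is multiplied by a positive smooth function, if coordinates are changed separately for points and for sites, or if points and sites exchange roles. Hence the next two theorems also apply to the hitting set problem.

**Theorem 2.1.** *Let $F$ be a tame nondegenerate rule, and let $P,Q$ be compact with $P\times Q\subseteq\Omega$. There is a constant $C$, depending on $F,P,Q$, with the following properties.*

1. *For instances with $X\subseteq P$ and $S\subseteq Q$, a randomized polynomial-time algorithm finds a cover whose expected weight is at most $C$ times the minimum weight of a fractional cover.*
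2. *Every finite $X\subseteq P$ has an $\varepsilon$-net for $Q$ of size at most $C/\varepsilon$.*

**Theorem 2.2.** *Let a nondegenerate rule $F$ be wild at $(p_0,c_0)$. Let $P,Q$ be any neighborhoods of $p_0,c_0$ with $P\times Q\subseteq\Omega$. The following hold for instances with $X\subseteq P$, $S\subseteq Q$ and unit weights.*

1. *For every fixed $\varepsilon>0$, it is NP-hard to approximate the **MWC** within $(\log n)^{1-\varepsilon}$.*
2. *For some $\gamma>0$, no polynomial-time algorithm has ratio $\gamma\log n/\log\log n$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{O(\log\log N)})$.*
3. *The integrality gap of the covering linear program is $\Omega(\log n)$.*
4. *For every small $\varepsilon>0$, some finite $X\subseteq P$ has only $\varepsilon$-nets for $Q$ of size $\Omega(\frac1\varepsilon\log\frac1\varepsilon)$.*

The greedy algorithm has ratio $O(\log n)$, so these bounds are nearly tight.

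### 2.2. The curvature test

Fix a boundary pair $(p_0,c_0)$. Choose linear coordinates $p=(x,u)\in\mathbb R^{d-1}\times\mathbb R$ with $\partial F/\partial u>0$ there, and write $p_0=(x_0,u_0)$. Near $(p_0,c_0)$, the rule is a positive multiple of $u-g_c(x)$ for a function $g$ that is smooth in $(x,c)$. Thus $c$ covers the points on or below the graph of $g_c$.

Let $D$ denote differentiation in $x$. Nondegeneracy says exactly that $c\mapsto(g_c(x),Dg_c(x))$ is a local diffeomorphism. So there is a smooth matrix-valued function $A$ with
$$D^2g_c(x)=A\big(x,g_c(x),Dg_c(x)\big).$$
We call $(x,g_c(x),Dg_c(x))$ the *jet* of $c$ at $x$. Put $q_0=Dg_{c_0}(x_0)$ and $A_\xi=\xi^{\mathsf T}A\xi$.

**Lemma 2.3.** *Let $d=3$. There is a positive cross at $(p_0,c_0)$ if and only if some nonzero $\xi,\zeta\in\mathbb R^2$ with $\xi\cdot\zeta=0$ satisfy*
$$\frac{d^2}{d\tau^2}\Big|_{\tau=0}A_\xi(x_0,u_0,q_0+\tau\zeta)<0. \tag{1}$$

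**Proof.** For curves $p(s)=(x(s),u(s))$ and $c(t)$, put $H(s,t)=g_{c(t)}(x(s))-u(s)$. Suppose that they form a cross. After changing $k$ by a positive factor, we have $H=-s^2t^2k$.

Put $\xi=x'(0)$. Since $u'(0)=q_0\cdot\xi$, we have $\xi\ne0$. Choose $\zeta\ne0$ orthogonal to $\xi$. The identities $H(0,t)=H_s(0,t)=0$ show that the jet of $c(t)$ at $x_0$ is $(x_0,u_0,q_0+\tau(t)\zeta)$, where $\tau(0)=0$. Nondegeneracy gives $\tau'(0)\ne0$. Now
$$-2t^2k(0,t)=H_{ss}(0,t)=\Psi(\tau(t)),$$
where
$$\Psi(\tau)=A_\xi(x_0,u_0,q_0+\tau\zeta)+(q_0+\tau\zeta)\cdot x''(0)-u''(0).$$
Hence $\Psi'(0)=0$ and $\Psi''(0)\tau'(0)^2=-4k(0,0)$. So the cross is positive exactly when (1) holds for its $\xi$ and $\zeta$.

It remains to construct a cross for any given orthogonal $\xi,\zeta\neq0$. Let $c(t)$ be the site with jet $(x_0,u_0,q_0+t\zeta)$. The function $\partial_tg_{c(t)}(x)|_{t=0}$ vanishes at $x_0$ and has gradient $\zeta$ there. Its zero set is therefore a curve $x(s)$, which we parametrize with $x(0)=x_0$ and $x'(0)=\xi$. Put $u(s)=g_{c_0}(x(s))$. Then $H=H_t=0$ when $t=0$, and $H=H_s=0$ when $s=0$. Thus $H$ is divisible by $s^2t^2$. ■

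So a rule with $d=3$ is tame precisely when $A_\xi(x,u,\cdot)$ is convex along all segments orthogonal to $\xi$, in every such chart. This is the weak Ma–Trudinger–Wang condition [20, 27].

### 2.3. Quoted results

**Rounding** (Chan et al. [7], building on [30]). Consider weighted set cover matrices whose columns are the sets. Suppose that, in every submatrix formed by $N$ columns, the number of distinct rows with at most $k$ ones is $O(Nk^4)$ for all $k\ge 1$. Then a randomized polynomial-time algorithm rounds any fractional cover to a cover, increasing the expected weight by a constant factor.

**Planarity** (Hanani–Tutte; see [28]). If a graph can be mapped continuously into the plane so that vertex-disjoint edges have disjoint images, then it is planar.

**Games.** A *game* consists of a bipartite multigraph $(U,V,E)$, an alphabet $[R]$, and a nonempty set of allowed label pairs for each edge. Its *value* is the largest fraction of edges that one labeling satisfies. A 3SAT formula of size $N$ can be reduced to a game of value $1$ if it is satisfiable, and at most $(\log N)^{-3}$ otherwise, in either of two ways.

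- **(G1)** In polynomial time with $\log R\le(\log N)^\alpha$, for any fixed $\alpha>0$ and large $N$. The projection games of Moshkovitz and Raz [22] with error $\delta=(\log N)^{-\beta}$ have polynomial size and $\log R\le\mathrm{poly}(1/\delta)$. By [10, Corollary 1.3], $j$-fold repetition reduces the error to $(4\delta)^{j/4}$. Take $\beta$ small and $j$ a large constant.
- **(G2)** In time $N^{O(\log\log N)}$ with $\log R=O(\log\log N)$, by the PCP theorem [3] and parallel repetition [26].

## 3. Constant-factor algorithm for tame rules

In this section, $F$ is tame, so $d\in\{2,3\}$. We use the coordinates of Section 2.2 at a boundary pair $(p_0,c_0)$. The first lemma is the counterpart of the skyline lemma of [31]. If one surface is above another at two locations, then it stays above along a path between them, and the path does not depend on the lower surface.

**Lemma 3.1.** *There are open neighborhoods $B_0$ of $x_0$ and $Q_0$ of $c_0$ with the following property. For all $x,x'\in B_0$ and $c\in Q_0$, there is a path $\gamma$ from $x$ to $x'$ such that, for every $c'\in Q_0$, if $g_{c'}<g_c$ at both $x$ and $x'$, then $g_{c'}<g_c$ along $\gamma$.*

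**Proof.** Let $J$ be a closed ball about $(x_0,u_0,q_0)$ in the domain of $A$. Let $J'$ be the concentric ball with one third of its radius. We claim that, for some constant $C_1$, every unit vector $\xi$ and all $(x,u,q),(x,u+h,q+\eta)\in J'$ satisfy
$$A_\xi(x,u+h,q+\eta)-A_\xi(x,u,q)-D_qA_\xi(x,u,q)\cdot\eta\ \ge\ -C_1\big(|h|+|\eta\cdot\xi|\big). \tag{2}$$
Indeed, replace $h$ by $0$ and $\eta$ by $\eta-(\eta\cdot\xi)\xi$. All arguments stay in $J$, and the left side changes by $O(|h|+|\eta\cdot\xi|)$. After the replacement, the left side is zero if $d=2$. It is nonnegative if $d=3$, by Lemma 2.3. This proves (2).

Choose a small ball $B$ about $x_0$ and a neighborhood $Q_1$ of $c_0$ such that all jets of sites of $Q_1$ over $B$ lie in $J'$. Since $F_c\neq0$, we may also assume that $g_c(x)$ increases strictly when $c$ moves in some fixed direction $e$.

For $c\in Q_1$, consider the equation
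$$\gamma''=-D_qA_{\gamma'}\big(\gamma,g_c(\gamma),Dg_c(\gamma)\big). \tag{3}$$
Its right side is quadratic in $\gamma'$, so (3) is the geodesic equation of a connection depending smoothly on $c$. Let $\exp^c$ be its exponential map.

Put $C_2=4C_1$. Choose $\ell>0$ so small that $C_2(\ell+\ell^2)<1$, and that solutions starting near $x_0$ with unit speed stay in $B$, with speed in $[1/2,2]$, for time $\ell$. Apply the inverse function theorem to $(c,x,w)\mapsto(c,x,\exp^c_xw)$ at $(c_0,x_0,0)$. It gives $B_0$ and $Q_0\subseteq Q_1$ such that, for $c\in Q_0$, any distinct $x,x'\in B_0$ are joined by such a solution $\gamma:[0,\ell']\to B$ with $\ell'\le\ell$. If $x=x'$, we use the constant path.

Let $c'\in Q_0$. Put $h=g_{c'}(\gamma)-g_c(\gamma)$ and $\eta=Dg_{c'}(\gamma)-Dg_c(\gamma)$. Then $h'=\eta\cdot\gamma'$ and
$$h''=\gamma'^{\mathsf T}\big(D^2g_{c'}-D^2g_c\big)\gamma'+\eta\cdot\gamma''.$$
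By (2) and (3),
$$h''\ge-C_2(|h|+|h'|). \tag{4}$$

Suppose that $h\le0$ at both ends but $h>0$ somewhere. Let $\omega(s)=2\ell^2-s^2$. Then $h/\omega$ has a positive maximum $\theta$ at an interior point. There $h=\theta\omega$, $h'=\theta\omega'$ and $h''\le\theta\omega''$, so
$$h''+C_2(|h|+|h'|)\le\theta\,(-2+2C_2\ell^2+2C_2\ell)<0.$$
This contradicts (4). Hence $h\le0$ at both ends implies $h\le0$ throughout.

Finally, if $h<0$ at both ends, apply this conclusion to $c'+\delta e$ for a small $\delta>0$. We obtain $g_{c'}<g_{c'+\delta e}\le g_c$ along $\gamma$. ■

Let $P_0$ be a small neighborhood of $p_0$ that projects into $B_0$. For finite $X\subseteq P_0$, the *trace* of a site is the set of points of $X$ that it covers. Let $G(X)$ be the graph on $X$ whose edges are the two-element traces of sites of $Q_0$.

**Lemma 3.2.** *The graph $G(X)$ is planar for every finite $X\subseteq P_0$.*

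**Proof.** Map each vertex $(x,u)$ to $x$. For each edge, choose a site $c$ having that edge as its trace, and draw the edge along the path that Lemma 3.1 gives for $c$.

Consider two vertex-disjoint edges, with sites $c$ and $c'$. At each endpoint $(x,u)$ of the first, $g_c(x)\ge u>g_{c'}(x)$. Hence $g_c>g_{c'}$ along the first path. By symmetry, $g_{c'}>g_c$ along the second. The paths are therefore disjoint, and the Hanani–Tutte theorem applies. ■

The next step is a known counting argument [8, 5, 1], which we repeat for completeness.

**Lemma 3.3.** *For every finite $X\subseteq P_0$ and $k\ge2$, the sites of $Q_0$ have $O(|X|k^4)$ distinct nonempty traces of size at most $k$.*

**Proof.** No five points are shattered, since $K_5$ is not planar. Call two points *close* if they lie in a common trace on $X$ of size at most $k$.

Let $Y\subseteq X$, and form $Y'$ by keeping each point of $Y$ independently with probability $1/k$. A close pair in $Y$ is an edge of $G(Y')$ with probability at least $k^{-2}(1-1/k)^{k-2}\ge1/(3k^2)$. The expected number of edges of $G(Y')$ is at most $3|Y|/k$. So $Y$ contains at most $9k|Y|$ close pairs.

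Consequently, $X$ can be ordered so that each point is close to at most $18k$ later points. A trace of size at most $k$ is contained in the set consisting of its first point and these later points. By the Sauer–Shelah lemma, each such set contains $O(k^4)$ traces. ■

**Proof of Theorem 2.1.** Every pair in $P\times Q$ has a product neighborhood of one of two kinds. Either $F$ has constant sign on it, or Lemma 3.3 applies on it with points and sites exchanged. By compactness, every sufficiently small product set meeting $P\times Q$ lies in one of these neighborhoods.

Using the approximate positions, split $X$ into $X_1,\dots,X_t$ and $S$ into $S_1,\dots,S_t$, where $t$ is a constant and all parts have sufficiently small diameter. Each incidence matrix of $X_i$ against $S_j$ then satisfies the hypothesis of the rounding theorem.

Compute an optimal fractional cover $\lambda$. Assign each point to an index $j$ such that it receives coverage at least $1/t$ from $S_j$. For each $(i,j)$, the vector $\min(1,t\lambda)$ on $S_j$ fractionally covers the points of $X_i$ assigned to $j$. Round these $t^2$ fractional covers and return the union. Its expected weight is $O(t^2)$ times the weight of $\lambda$. This proves part 1.

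For part 2, exchange points and sites. Giving every point the value $1/(\varepsilon|X|)$ fractionally hits every trace of size at least $\varepsilon|X|$, with total value $1/\varepsilon$. Now apply part 1. ■

## 4. Lower bounds for wild rules

We first show that every wild rule contains a fixed combinatorial family of set systems. We then prove the lower bounds for that family.

### 4.1. Realizing prefix systems

In a *prefix system* of length $L$, each element is a pair $(Y,Z)$ of binary strings of length $L$. Each set is named by a pair $(Y',Z')$ of strings of length at most $L$. It contains $(Y,Z)$ if $Y'$ is a prefix of $Y$ and $Z'$ is a prefix of $Z$. In other words, the sets are dyadic rectangles.

For triples $(a,\alpha,\mu)$ and $(b,\beta,\nu)$, define
$$f=a^2b^2+\alpha b+\beta a+\mu+\nu. \tag{5}$$
This expression is symmetric in the two triples.

**Lemma 4.1.** *Given a prefix system of length $L$, we can compute in polynomial time an integer triple $(a,\alpha,\mu)$ for each element and an integer triple $(b,\beta,\nu)$ for each set, such that $f\le-1$ if the set contains the element and $f\ge1$ otherwise. All entries have $O(L^2)$ bits.*

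**Proof.** Put $T=2^{L+1}$ and $\Lambda=16T^2(T+2)$. For a string $Z$ of length at most $L$, let $\sigma(Z)=\sum_iZ_i\Lambda^{L+1-i}$.

For an element $(Y,Z)$, let $a$ be one plus twice the binary value of $Y$. Thus $a$ is odd and $1\le a<T$. For a set $(Y',Z')$, there are even integers $0\le a_1<a_2\le T$ such that $Y'$ is a prefix of $Y$ exactly when $a_1<a<a_2$. Put
$$w=\Lambda^{L-|Z'|},\qquad W=8T^2w,\qquad b=\sigma(Z')+W,\qquad\Delta=\sigma(Z)-\sigma(Z').$$
Define
$$\alpha=-2a^2\sigma(Z),\quad\mu=a^2\sigma(Z)^2,\quad\beta=-W^2(a_1+a_2),\quad\nu=W^2a_1a_2.$$
Expanding gives
$$f=a^2\Delta(\Delta-2W)+W^2(a-a_1)(a-a_2).$$
The second term has absolute value between $W^2$ and $T^2W^2$.

Suppose that $Z'$ is a prefix of $Z$. Then $0\le\Delta\le2w$, so the first term has absolute value at most $4T^2wW=W^2/2$. Hence $f$ has the sign of $(a-a_1)(a-a_2)$.

Otherwise, the first differing digit gives $|\Delta|\ge\Lambda w/2=(T+2)W$. The first term is then at least $(T+2)TW^2$, so $f>0$. Since $f$ is an integer, the lemma follows. ■

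**Lemma 4.2.** *Let $F$ be wild at $(p_0,c_0)$. Take finitely many integer triples of each kind, with $f\ne0$ for every pair. They can be mapped to points arbitrarily near $p_0$ and sites arbitrarily near $c_0$ so that $F$ has the sign of $f$ for every pair.*

**Proof.** Let $M\ge1$ bound the absolute values of all entries, and let $\delta>0$ be small. Derivatives without arguments are taken at $(p_0,c_0)$, and implied constants do not depend on $M$ or $\delta$.

First, let $d=3$, and let $p(s),c(t)$ be a positive cross. Scale $F$ so that $k(0,0)=1$. The velocities $\xi=p'(0)$ and $\eta=c'(0)$ lie in $\ker F_p$ and $\ker F_c$. By nondegeneracy, there are $\bar\xi\in\ker F_p$ and $\bar\eta\in\ker F_c$ with
$$F_{pc}(\bar\xi,\eta)=F_{pc}(\xi,\bar\eta)=1.$$
Choose vectors $e,e'$ with $F_pe=F_ce'=1$. Map the triples to
$$\hat p=p(\delta a)+\delta^3\alpha\,\bar\xi+\delta^4\big(\mu-a\alpha F_{pp}(\xi,\bar\xi)\big)e,$$
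$$\hat c=c(\delta b)+\delta^3\beta\,\bar\eta+\delta^4\big(\nu-b\beta F_{cc}(\eta,\bar\eta)\big)e'.$$

Expand $F$ about $(p(\delta a),c(\delta b))$. Its value there is $\delta^4a^2b^2+O(\delta^5M^5)$. Its derivative there in the direction $\bar\xi$ is
$$\delta\big(aF_{pp}(\xi,\bar\xi)+b\big)+O(\delta^2M^2).$$
So the two corrections in $\hat p$ together contribute $\delta^4(\alpha b+\mu)$, up to $O(\delta^5M^5)$. Similarly, those in $\hat c$ contribute $\delta^4(\beta a+\nu)$. The second-order remainder is $O(\delta^6M^2)$. Therefore
$$F(\hat p,\hat c)=\delta^4f+O(\delta^5M^5). \tag{6}$$
Since $|f|\ge1$, it suffices to take $\delta$ to be a small constant times $M^{-5}$.

Second, let $d\ge4$, and choose $e,e'$ as before. Both kernels have dimension at least three. So there are $\xi_i\in\ker F_p$ and $\eta_i\in\ker F_c$, for $i=1,2,3$, such that $F_{pc}(\xi_i,\eta_j)$ is $1$ if $i=j$ and $0$ otherwise. Put
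$$\xi=a^2\xi_1+\alpha\xi_2+a\xi_3,\qquad\eta=b^2\eta_1+b\eta_2+\beta\eta_3,$$
$$\hat p=p_0+\delta\xi+\delta^2\big(\mu-\tfrac12F_{pp}(\xi,\xi)\big)e,\qquad\hat c=c_0+\delta\eta+\delta^2\big(\nu-\tfrac12F_{cc}(\eta,\eta)\big)e'.$$
Then $F(\hat p,\hat c)=\delta^2f+O(\delta^3M^6)$, and a small $\delta$ again suffices. ■

All inequalities are strict, so a perturbation makes the images distinct. Thus every prefix system is an instance of the **MWC** in any neighborhood of $(p_0,c_0)$. By the symmetry of (5), so is its transpose.

### 4.2. Routing in a butterfly

A *route* of order $K$ is a pair $(y,z)$ of strings in $\{0,1\}^K$. It goes *straight* at level $j$ if $y_j=z_j$. Let $O(y,z)$ be its set of straight levels.

A *link* of level $j$ is a pair $(y_1\dots y_j;\,z_j\dots z_K)$ with $y_j\ne z_j$. A route *uses* the link if it agrees with these bits. Each level has $2^K$ links. After reversing $z$, routes and links form a prefix system.

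**Lemma 4.3.** *For every set $\mathcal D$ of links, there is a bijection $\theta$ of $\{0,1\}^K$ such that no route $(y,\theta(y))$ uses a link of $\mathcal D$, and*
$$\sum_y|O(y,\theta(y))|\le2|\mathcal D|.$$

**Proof.** A *switch* of level $j$ is a pair $(y_1\dots y_{j-1};\,z_{j+1}\dots z_K)$. It extends to two links, and we call it *blocked* if either belongs to $\mathcal D$.

Given $y$, determine $z_K,\dots,z_1$ in this order. Put $z_j=y_j$ if the current switch is blocked, and $z_j=1-y_j$ otherwise. Let $\theta(y)=z$. No link of $\mathcal D$ is used.

The step at level $j$ maps $y_1\dots y_jz_{j+1}\dots z_K$ to $y_1\dots y_{j-1}z_j\dots z_K$. It either fixes or exchanges the two strings of each switch, so it is a permutation. Hence $\theta$ is a bijection, and exactly two of the routes meet each switch. The total number of straight steps is twice the number of blocked switches. ■

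### 4.3. Reduction from games

We encode labels as sets of levels.

**Lemma 4.4.** *Let $R\ge2$ and $K\ge s=\lceil\log R\rceil$. In time $R\,2^{O(K)}$, we can find $s$-element sets $I_1,\dots,I_R\subseteq[K]$ such that every $O\subseteq[K]$ with $|O|\le K/2$ contains $I_\ell$ for at most $K+1$ labels $\ell$.*

**Proof.** Choose the sets one at a time. Let $n_O$ count those already chosen that lie in $O$, and let $\Phi=\sum_{|O|\le K/2}2^{n_O}$.

A uniformly random $s$-element set lies in a given $O$ with probability at most $2^{-s}\le1/R$. So exhaustive search finds a set that multiplies $\Phi$ by at most $1+1/R$. At the end, $\Phi<3\cdot2^K$, and hence every $n_O\le K+1$. ■

**Lemma 4.5.** *Given a game and $K\ge s=\lceil\log R\rceil$, we can construct a feasible prefix system in time $(|E|R2^K)^{O(1)}$ with the following properties.*

- *If the game has value $1$, there is a cover of size $2s|E|4^K$.*
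- *If the value is less than $1/(2(K+1)^2)$, every cover has size greater than $K|E|4^K/8$.*

**Proof.** Make $\deg(w)$ copies of each vertex $w$ of the game, so each side has $|E|$ copies. Name them by binary strings of a common length. We use routes of order $2K$, written as $y=y^Uy^V$ and $z=z^Uz^V$ with halves of length $K$.

Each copy of a vertex of $U$ owns one set for every link of level at most $K$. Each copy of a vertex of $V$ owns one set for every link of level greater than $K$.

The elements are tuples $(u',v',y,z)$, where $u',v'$ are copies of the ends of an edge $uv$. A tuple is included for this edge if **no** allowed pair $(\ell,\ell')$ of the edge satisfies
$$I_\ell\subseteq O(y^U,z^U)\quad\text{and}\quad I_{\ell'}\subseteq O(y^V,z^V). \tag{7}$$
The element belongs to the sets of $u'$ and $v'$ whose links are used by $(y,z)$. Every edge has an allowed pair, so an element has $y\neq z$ and belongs to some set.

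This is a prefix system. To see this, encode the element by the two strings
$$y_1\dots y_K\;v'\;y_{K+1}\dots y_{2K}\qquad\text{and}\qquad z_{2K}\dots z_{K+1}\;u'\;z_K\dots z_1.$$
Each set prescribes exactly one prefix of each string. There are at most $|E|^316^K$ elements and $2K|E|4^K$ sets.

Suppose that a labeling satisfies every edge. For each copy of a vertex with label $\ell$, take all its sets at the levels $I_\ell$ of its half. This uses $2s|E|4^K$ sets. An uncovered element would be straight at all these levels and would satisfy (7), which is impossible.

Conversely, let $\mathcal C$ be a cover with $|\mathcal C|\le K|E|4^K/8$. For each vertex $w$, fix a copy that owns the fewest sets of $\mathcal C$, and call those sets $\mathcal C_w$. Then
$$\sum_{uv\in E}\big(|\mathcal C_u|+|\mathcal C_v|\big)\le|\mathcal C|.$$
We construct a random labeling. Choose $y^U$ and $z^V$ uniformly and independently, once for all vertices.

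- For $u\in U$, the sets of $\mathcal C_u$ that agree with $z^V$ form a set of links of order $K$. Apply Lemma 4.3 to it, and let $z^U$ be the image of $y^U$. Put $O_u=O(y^U,z^U)$.
- For $v\in V$, the sets of $\mathcal C_v$ that agree with $y^U$ also form a set of links of order $K$. Apply Lemma 4.3 to it, and let $y^V$ be the preimage of $z^V$. Put $O_v=O(y^V,z^V)$.

Each $O_w$ depends only on $w$ and the two shared strings. Summing the bound of Lemma 4.3 over $z^V$, or over $y^U$, gives
$$\mathbb E|O_w|\le2|\mathcal C_w|/4^K.$$
So, for a uniformly random edge $uv$, we have $\mathbb E(|O_u|+|O_v|)\le K/4$. With probability at least $1/2$, both sets have size at most $K/2$.

For every edge $uv$, the route $(y^Uy^V,z^Uz^V)$ built from its two ends uses no link of $\mathcal C_u\cup\mathcal C_v$. Since $\mathcal C$ is a cover, the tuple formed by this route and the two fixed copies is not an element. Hence some allowed pair has $I_\ell\subseteq O_u$ and $I_{\ell'}\subseteq O_v$.

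Give each vertex $w$ a uniformly random label from $\{\ell:I_\ell\subseteq O_w\}$, or an arbitrary label if this list is empty. By Lemma 4.4, the expected fraction of satisfied edges is at least $1/(2(K+1)^2)$. This proves the second property. ■

### 4.4. Proof of Theorem 2.2

By Lemmas 4.1 and 4.2, it is enough to prove the bounds for prefix systems and their transposes. We can place all points within $\rho/2$ of $p_0$ and all sites within $\rho/2$ of $c_0$. Two fixed rational vectors then serve as the approximate positions.

The gap in Lemma 4.5 is $K/(16s)$. For part 1, use (G1) with $\alpha=\varepsilon/2$ and $K=\lceil\log N\rceil$. The reduction takes polynomial time, and $(\log N)^{-3}<1/(2(K+1)^2)$ for large $N$. The gap is $\Omega((\log N)^{1-\varepsilon/2})$, while $\log n=O(\log N)$.

For part 2, use (G2) with $K=\lceil\log N\log\log N\rceil$. The soundness condition again holds for large $N$. Now $\log n=O(K)$ and $s=O(\log K)$, so the gap is $\Omega(\log n/\log\log n)$.

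For part 3, take all $K2^K$ links of order $K$ as sets. Take as elements the routes that use at least $K/2$ links. Giving every link the value $2/K$ is a fractional cover of size $2^{K+1}$. If $\mathcal D$ is a cover, then no route supplied by Lemma 4.3 is an element, so each has more than $K/2$ straight levels. Thus
$$|\mathcal D|>K2^K/4.$$
The integrality gap exceeds $K/8=\Omega(\log n)$.

For part 4, realize the transpose of this system, with the links as points. Each site covers at least a $2^{-K-1}$ fraction of the points. Choose $K$ with $2^{-K-2}<\varepsilon\le2^{-K-1}$. Every $\varepsilon$-net is a cover of the original system, so it has more than $K2^K/4=\Omega(\frac1\varepsilon\log\frac1\varepsilon)$ points. ■

**Remark 4.6.** In Lemma 4.2 with $d=3$, we may replace the curves by their Taylor polynomials of degree four and round the positions to within $\delta^5$, without affecting (6). The construction then uses only finitely many real constants. If these are algebraic, the reduction can output exact rational positions with polynomially many bits.

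This applies to Euclidean unit balls. For $F=\|p-c\|^2-1$, the curves
$$p(s)=(\sin s,\,0,\,1-\cos s),\qquad c(t)=(0,\,\sin t,\,\cos t)$$
give $F=2(1-\cos s)(1-\cos t)$. They form a positive cross, and all the constants can be chosen rational.

## 5. Applications to the MWDS and MWCDS

The rules in this section have the local form $g_c(x)=v+g(x-y)$, where $c=(y,v)$. Such a rule is nondegenerate where $D^2g$ is nonsingular. The matrix $A$ depends only on $q$: it is the Hessian of $g$ at the point where $Dg=q$.

**Corollary 5.1.** *Let $\mathcal B\subset\mathbb R^3$ be a convex body whose boundary is $C^\infty$ with positive Gaussian curvature, or an $\ell_m$ ball with $1<m<\infty$. Then all four bounds of Theorem 2.2 hold for covering points by given translates of $\mathcal B$.*

**Proof.** In the first case, consider the boundary points whose tangent plane is parallel to the first coordinate axis. They are parametrized smoothly by their outer normals $(0,-\sin\theta,\cos\theta)$. Let $\kappa(\theta)>0$ be the normal curvature at such a point in the direction of that axis. Rotate $\mathcal B$ about the axis so that $\kappa$ is smallest at $\theta=0$.

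Near this point, $\mathcal B$ lies below the graph of a concave function $g$. For $\xi=(1,0)$,
$$A_\xi(0,\tau)=-\kappa(\arctan\tau)\sqrt{1+\tau^2}.$$
The second derivative at $\tau=0$ is $-\kappa''(0)-\kappa(0)<0$. By Lemma 2.3, the rule is wild.

For the $\ell_m$ ball, take $g=(1-x_1^m-x_2^m)^{1/m}$ in the open positive octant, where it is smooth with nonsingular Hessian. On the diagonal $x_1=x_2$, we have $Dg=-\tau(1,1)$, where $\tau=(x_1/g)^{m-1}$ ranges over $(0,\infty)$. For $\xi=(1,-1)$, differentiating twice gives
$$A_\xi=-2(m-1)\frac{\tau}{x_1}=-2(m-1)\,\tau\big(2+\tau^{-m/(m-1)}\big)^{1/m}.$$
The function $\tau(2+\tau^{-m/(m-1)})^{1/m}-2^{1/m}\tau$ is positive and tends to zero as $\tau\to\infty$. It is therefore not concave, and (1) holds somewhere. ■

Together with Laue's algorithm for polytopes [16], this settles all $\ell_m$ norms on $\mathbb R^3$. If P ≠ NP, unweighted covering by unit balls has a constant ratio exactly when $m\in\{1,\infty\}$.

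Next, let each node have a position $x\in\mathbb R^2$ and a radius $r>0$. For $m>0$, the *$m$-sum rule* joins $(x,r)$ and $(y,r')$ when $\|x-y\|^m\le r^m+r'^m$. The *product rule* joins them when $\|x-y\|\le rr'$.

**Corollary 5.2.** *All four bounds of Theorem 2.2 hold for the product rule, and for the $m$-sum rule whenever $m>0$ and $m\notin\{1,2\}$.*

**Proof.** Put $\varphi(z)=\|z\|^m/m$ for $m>0$. Treat the product rule as the case $m=0$, with $\varphi(z)=\ln\|z\|$. After a smooth change of the radii, the rule is $u\le v-\varphi(x-y)$. For $z\neq0$,
$$D\varphi=\|z\|^{m-2}z,\qquad D^2\varphi=\|z\|^{m-2}\Big(I+(m-2)\frac{zz^{\mathsf T}}{\|z\|^2}\Big).$$
The Hessian is nonsingular because $m\ne1$.

Let $\lambda=(m-2)/(m-1)$, $\xi=(1,0)$ and $q=(1,\tau)$. Then
$$-A_\xi=(1+\tau^2)^{\lambda/2}+(m-2)(1+\tau^2)^{\lambda/2-1}.$$
Its second derivative in $\tau$ is
$$\frac{m-2}{(m-1)^2}\,(1+\tau^2)^{\lambda/2-3}\,\big(-\tau^4+2(m^2-1)\tau^2-(m-1)^2\big).$$
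This is positive at $\tau=0$ if $m<2$, and at $\tau^2=m^2-1$ if $m>2$. Lemma 2.3 applies. ■

**Corollary 5.3.** *For every fixed $\varepsilon>0$, the **MWDS** and **MWCDS** are NP-hard to approximate within $(\log n)^{1-\varepsilon}$ in each of the following classes of graphs:*

- *unit ball graphs of any norm on $\mathbb R^3$ whose unit ball is as in Corollary 5.1;*
- *graphs defined by any one of the rules in Corollary 5.2.*

*The input is the weighted graph. For the Euclidean norm, rational coordinates may be supplied as well.*

**Proof.** Take a hard instance $(X,S)$ from Theorem 2.2. Its neighborhoods can be chosen so small that $S$ is a clique. Give the vertices of $S$ weight $1$ and those of $X$ weight $n$.

A solution that contains a vertex of $X$ can be replaced by the lighter solution $S$. A nonempty subset of $S$ is connected and dominates $S$, and it dominates $X$ exactly when it is a cover. Thus both problems are equivalent to the covering instance. The last assertion follows from Remark 4.6. ■

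The two excluded exponents are real exceptions for the **MWDS**. The $1$-sum rule defines disk graphs, and the $2$-sum rule lifts to halfspaces in $\mathbb R^3$. Both have constant ratios [12, 7].

The test also identifies tame rules.

**Corollary 5.4.** *On compact domains, the conclusions of Theorem 2.1 hold for:*

1. *the rule $\sqrt{1+\|x-y\|^2}\le u+v$, where $(x,u),(y,v)\in\mathbb R^2\times\mathbb R$;*
2. *the closed complements of translates of any smooth convex body in $\mathbb R^3$ that is sufficiently $C^4$-close to a ball.*

**Proof.** In the first case, use $-u$ as the height. By rotational symmetry, it is enough to take $\xi=(1,0)$. Then
$$A_\xi(q)=-(1-q_1^2)\sqrt{1-q_1^2-q_2^2},$$
which is convex in $q_2$.

For the unit ball, we may place any boundary point at the top and rotate any tangent direction to $\xi=(1,0)$. Then $A_\xi(0,\tau)=-\sqrt{1+\tau^2}$, so every cross is positive. The derivative in (1) depends continuously on the first four derivatives of the boundary. By compactness, every cross remains positive for nearby bodies. Passing to the complement replaces $F$ by $-F$, which leaves no positive cross. ■

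## 6. Conclusion and discussion

We have classified the smooth nondegenerate covering rules in which points and sites have the same dimension. In dimension two, the skyline property behind the algorithm of Zou et al. holds automatically in small neighborhoods. In dimension three, its counterpart holds under the weak Ma–Trudinger–Wang condition, and any violation of that condition makes covering nearly as hard as general set cover. Every smooth convex body of positive curvature violates it somewhere.

Three questions remain. First, the classification does not include degenerate or nonsmooth rules, such as those for cones and polytopes, and we have no criterion for arbitrary convex bodies. Second, there is still a gap between our hardness bounds and the greedy ratio $O(\log n)$. Third, for a tame rule restricted to one small neighborhood, we do not know whether the weighted problem has an approximation scheme.
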